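# SHARP SECOND ORDER MINIMAX ESTIMATION OF A DISTRIBUTION FUNCTION IN THE UNIFORM NORM

Claude

*Autonomous unpublished manuscript*

For densities on \([0,1]\) in a Sobolev ball of integer order \(r\ge2\), we show that the minimax expected uniform error in estimating the distribution function is \(n^{-1/2}\{\kappa-(K+o(1))n^{-1/(4r+2)}\}\), where \(\kappa\) is the constant of the empirical distribution function. The constant \(K>0\) is given by a variational formula. It contains one factor, depending only on \(r\), which is defined by a game involving the Bessel process. A single estimator attains this expansion on all such balls. No linear estimator attains a positive fraction of the second term, and this includes the generalized Bernstein estimators with nonrandom parameters.

**Key Words:** Estimation of Distribution Function; Second Order Minimax Risk; Uniform Norm; Adaptive Estimation; Generalized Bernstein Polynomial

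## 1. INTRODUCTION

Prakasa Rao (2005) smoothed the empirical distribution function \(F_n\) of an i.i.d. sample \(X_1,\dots,X_n\) by the generalized Bernstein polynomials of Cao (1997), and measured the error in the uniform norm \(\|\cdot\|\). His purpose was to improve on the estimator of Babu et al. (2002). We ask how much can be gained in this norm by any method.

Nothing is gained at first order, since \(F_n\) is asymptotically minimax (Dvoretzky et al. (1956), Millar (1979)). Giné and Nickl (2009) give adaptive smooth estimators which share its first order behaviour. For quadratic loss, second order gains are studied by Reiss (1981), Leblanc (2012) and Chacón et al. (2014). Golubev and Levit (1996) found the sharp second order minimax term for that loss, where linear methods are optimal as in Pinsker (1980). We know of no published counterpart for the uniform norm, whose risk does not split into bias and variance.

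Let \(B\) be a Brownian bridge and \(\kappa=E\|B\|\). For a density \(f\) on \([0,1]\) with distribution function \(F\), the *gain* of an estimator \(T\) is
\[
G_n(T,f)=\kappa-\sqrt n\,E_f\|T-F\|.
\]
For an integer \(r\ge2\) and \(Q>0\), let \(W=W(r,Q)\) be the set of densities \(f\in H^r[0,1]\) with \(\|f^{(r)}\|_2^2\le Q\). Put
\[
a=\frac1{4r+2},\qquad p=\frac1{4r+3},\qquad \Phi(f)=\int_0^1q(F(x))^{1-p}f(x)^{(3-p)/2}\,dx,
\]
where \(q\) is the density of the point at which \(|B|\) is largest. Our main result, Theorem 5.4, is
\[
\lim_{n\to\infty}n^a\sup_T\inf_{f\in W}G_n(T,f)=K(r,Q):=c_r\inf_{f\in W}\frac{\Phi(f)^{1+a}}{(Q-\|f^{(r)}\|_2^2)^{a}}. \tag{1.1}
\]
The limit is attained without knowledge of \(r\) or \(Q\). The constant \(c_r\in(0,\infty)\) is defined in (3.3); we have no closed form for it. Theorem 6.1 shows that the limit becomes zero if \(T\) is required to be linear.

Three ideas are borrowed. Magnifying a Brownian path at its maximum is due to Asmussen et al. (1995). Replacing a smoothness ball by a moment constraint on priors follows Pinsker (1980) and Donoho and Johnstone (1998). The selection of rules from the data is in the spirit of Robbins (1951). The main new step is Lemma 3.2, which shows that bounded local corrections of \(F_n\) suffice.

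## 2. PRELIMINARIES

The letters \(C,c\) denote positive constants. The set \(W\) is compact in \(C[0,1]\) and uniformly Lipschitz. We need two known theorems.

**Theorem 2.1** (Komlós et al. (1975)) — *For continuous \(F\), the sample and a bridge \(B\) can be constructed so that, with absolute constants,*
\[
P\{\|\sqrt n(F_n-F)-B\circ F\|>n^{-1/2}(C\log n+x)\}\le Ce^{-cx},\qquad x>0.
\]

In particular \(G_n(F_n,f)=O(n^{-1/2}\log n)\).

**Theorem 2.2** (Ray and Schmidt-Hieber (2018)) — *On a class of uniformly Lipschitz densities uniformly bounded away from zero, the Le Cam distance between the sample and the white noise experiment with drift \(2\sqrt f\) and noise level \(n^{-1/2}\) is \(O(n^{-1/6}\log n)\).*

Let \(R(t)\), \(t\in\mathbb R\), be the norm of a two-sided Brownian motion in \(\mathbb R^3\) with \(R(0)=0\). Given \(R(d)\), the infimum after time \(d>0\) is uniform on \([0,R(d)]\). Hence
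\[
P\Big(\inf_{|t|\ge d}R(t)\le y\Big)\le Cy/\sqrt d. \tag{2.1}
\]
Let \(D\) be any process whose absolute suprema over unit intervals have uniformly Gaussian tails. Then \(|D(t)|\le Z\log(2+|t|)\), where \(Z\) has all moments. Using (2.1) with \(d=2^i\) and \(y=2^{i/4}\), we get, for every \(\delta>0\),
\[
\delta R(t)-|D(t)|\to\infty\ \text{ a.s. as }|t|\to\infty,\qquad E\sup_t\{|D(t)|-\delta R(t)\}<\infty. \tag{2.2}
\]

Let \(\tau\) maximize \(|B|\), let \(\sigma\) be the sign of \(B(\tau)\), and extend \(B\) periodically. By symmetry, \(\sigma\) is independent of \(\sigma B\). Put \(R_k(t)=\sqrt k\{\|B\|-\sigma B(\tau+t/k)\}\).

**Lemma 2.3** — *(i) The density \(q\) is positive, continuous and at most 2 on \((0,1)\).*

*(ii) For each \(d\), \(\sup_{|t|\le d}R_k\) is bounded in \(L^2\). There are couplings with \(R\) independent of \((\tau,\sigma)\) and \(E\sup_{|t|\le d}|R_k-R|\to0\).*

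*(iii) For each \(y\), the set \(\{u:|B(u)|\ge\|B\|-y/\sqrt k\}\) lies within \(O_P(1/k)\) of \(\tau\).*

**Proof:** The maximizer \(\tau^+\) of \(B\) is uniform, and \(\mathbf e=\max B-B(\tau^++\cdot)\) is an independent standard excursion (Vervaat (1979), Biane (1986)). We have \(\sigma=1\) exactly when \(2\mathbf e(1-\tau^+)>\max\mathbf e\). By time reversal, \(q(u)=2P(2\mathbf e(u)>\max\mathbf e)\), which gives (i).

Given \((\tau,\sigma)\), the process \(R_k\) magnifies the two ends of an excursion conditioned on an event of positive probability. The excursion is the norm of a Brownian bridge in \(\mathbb R^3\). Its magnified ends have bounded moments, converge to \(R\), and are asymptotically independent of every fixed event. This gives (ii). Part (iii) follows from (2.1), the local absolute continuity of the bridge with respect to Brownian motion, and the fact that \(\max B\ne-\min B\) a.s. ∎

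Let \(\varphi,\psi\) be a Daubechies scaling function and wavelet of class \(C^{r+2}\). Put \(\psi_{jl}=2^{j/2}\psi(2^j\cdot-l)\) for \(j\ge0\), \(l\in\mathbb Z\). An *array* \(x=(x_{jl})\) has the associated function \(x(t)=\sum x_{jl}\int_{-\infty}^t\psi_{jl}\) and the shifts \(x^{[i]}=(x_{j,l+2^ji})\). A locally bounded function \(z\) has the array \([z]=(\int\psi_{jl}\,dz)\), defined by integration by parts. We use the following standard facts (cf. Meyer (1992)).

(W1) For continuous \(z\), the function \(Lz=z-[z](\cdot)\) has derivative \(\sum_i(\int\varphi(\cdot-i)\,dz)\,\varphi(\cdot-i)\). Since \(\sum_i\varphi(\cdot-i)=1\), summation by parts shows that \(L\) has a bounded kernel vanishing for \(|t-u|>C_0\). It preserves constants and commutes with integer shifts.

(W2) \(\|x^{(s+1)}\|_2^2\asymp\sum4^{js}x_{jl}^2\) for \(0\le s\le r\).

(W3) The orthogonal projection \(P_k\) on the span of the \(\varphi(k\cdot-i)\) satisfies
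\[
\|(P_ku)^{(r)}\|_2\le Ck^r\|u\|_2,\qquad \|(u-P_ku)^{(r)}\|_2\le C\min\{\|u^{(r)}\|_2,\ k^{-1}\|u^{(r+1)}\|_2\}.
\]

## 3. THE LIMIT PROBLEM

A *prior* is a shift invariant law \(\pi\) of an array \(\theta\) with \(E\sum_j\sum_{0\le l<2^j}4^{jr}\theta_{jl}^2<\infty\). Its *energy* is
\[
\mathcal E(\pi)=E\int_0^1\theta^{(r+1)}(t)^2\,dt .
\]
By (W2), applied to long stretches, the energy is comparable to the preceding expectation. It is affine in \(\pi\). It is also lower semicontinuous for convergence of finite dimensional laws, because the integral is a supremum of finite sums of squared pairings with test functions. Hence its sublevel sets are compact.

A *rule* is a bounded Lipschitz map \(g\) from arrays to \(C[0,1]\) which depends on finitely many coordinates. We extend it by \(g(x)(t)=g(x^{[i]})(t-i)\) for \(i\le t<i+1\). Let \(U\) be uniform on \([0,1]\) and \(\sigma\) a random sign, with \(R,U,\sigma\) independent. Write \(R_U=R(\cdot-U)\) and define
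\[
\Gamma(g,\theta)=E\inf_{t\in\mathbb R}\{R_U(t)+\sigma g(\theta-\sigma[R_U])(t)\}. \tag{3.1}
\]
Restricting \(t\) to \([-d,d]\) shows that \(\Gamma(g,\cdot)\) is a uniform limit of bounded Lipschitz functions of finitely many coordinates. Put \(\Gamma(g,\pi)=\int\Gamma(g,\theta)\,d\pi\) and \(\Gamma^*(\pi)=\sup_g\Gamma(g,\pi)\ge0\).

The function \(\Gamma(g,\pi)+\lambda\mathcal E(\pi)\), \(\lambda>0\), is concave in \(g\), and affine with compact sublevel sets in \(\pi\). The lopsided minimax theorem (Aubin and Ekeland (1984), Chapter 6) therefore gives
\[
\gamma(\lambda):=\sup_g\inf_\pi\{\Gamma(g,\pi)+\lambda\mathcal E(\pi)\}=\inf_\pi\{\Gamma^*(\pi)+\lambda\mathcal E(\pi)\}. \tag{3.2}
\]
We define
\[
b=\limsup_{\lambda\downarrow0}\lambda^{-p}\gamma(\lambda),\qquad c_r=(1-p)\,p^a\,b^{1+a}, \tag{3.3}
\]
so that \(\sup_{\lambda>0}(b\lambda^p-\lambda e)=c_re^{-a}\) for every number \(e>0\).

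In (3.1) the data depend on \(R\). The next lemma removes this dependence. Let \(S=LR_U\), and let \(\xi\) be an array of i.i.d. \(N(0,1)\) variables independent of \(R,U,\sigma,\theta\).

**Lemma 3.1** — *For every rule and prior,*
\[
\Gamma(g,\pi)=E\inf_t\{S(t)+\sigma(g(\theta+\xi)(t)-\xi(t))\}.
\]
*In particular \(\Gamma^*(\pi)\le ES(U)<\infty\).*

**Proof:** Let \(z=\sqrt kB(\cdot/k)\) and \(\Delta=\|z\|-\|z-g(\theta+[z])\|\), with norms over \([0,k]\). Then \(\Delta\) is bounded, and \(E\Delta\to\Gamma(g,\pi)\) by Lemma 2.3 and shift invariance.

The coefficients \(\xi\) of \(z\) on the wavelets supported in \([0,k]\) are i.i.d. \(N(0,1)\) and independent of \(z-\xi(\cdot)\). Replace them by an independent copy \(\xi^*\). The resulting \(z^*\) has the law of \(z\) and is independent of \(\xi\). So \(E\Delta=E\Delta^*\), where \(\Delta^*=\|z^*\|-\|z-g(\theta+[z])\|\).

By (W1) and Lemma 2.3(ii), \(z-z^*=\xi(\cdot)-\xi^*(\cdot)\) is bounded in \(L^2\) at the maximizer of \(|z|\), and by symmetry at that of \(|z^*|\). Hence \(\Delta^*\) is bounded in \(L^2\). By Lemma 2.3(iii), used for both \(z\) and \(z^*\), the supremum of \(|z-g|\) is reached within \(O_P(1)\) of the maximizer of \(|z^*|\). There \(z=Lz^*+\xi(\cdot)\). Lemma 2.3(ii), applied to \(z^*\), gives the formula. The last assertion follows by taking \(t=U\). ∎

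Now let \(M\) be a power of 2 and let \(U\) be uniform on \([0,M]\). For an arbitrary bounded measurable map \(g\) from arrays to \(C[0,M]\), evaluated at \(\theta+\xi\), put
\[
\Gamma_M(g)=E\min_{0\le t\le M}\{S+\sigma(g-\xi)\}(t),\qquad \gamma_M(\pi)=\sup_g\Gamma_M(g).
\]
By Lemma 3.1 with \(g=0\), we have \(0\le\gamma_M(\pi)\le ES(U)\). Averaging over \(\sigma\) gives
\[
\Gamma_M(g)=\tfrac12Em(g),\qquad m(g)=\min_{t,t'\in[0,M]}\{\alpha(t,t')+g(t)-g(t')\}, \tag{3.4}
\]
where \(\alpha(t,t')=S(t)+S(t')-\xi(t)+\xi(t')\).

**Lemma 3.2** — *For every prior, \(\gamma_M(\pi)\) is nonincreasing in \(M\), and \(\lim_M\gamma_M(\pi)\le\Gamma^*(\pi)\).*

**Proof:** Put \(D=R_U-S+\sigma\xi\), so that the function being minimized is \(R_U-D+\sigma g\). By (W1), \(D(U+\cdot)\) is a process of the kind allowed in (2.2).

*Step 1: the size of a good map.* Let \(g\) be defined on \([0,2M]\). Let \(X'\) be the minimum over \([0,2M]\) and \(X\) the minimum over the half containing \(U\). By shift invariance, the conditional mean of \(X\) given either half is at most \(\gamma_M\). So \(\gamma_{2M}\le\gamma_M\).

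Take \(g\) optimal up to \(o(1)\) as \(M\to\infty\). Since \(\gamma_M\) converges, \(E(X-X')\to0\), and the restriction of \(g\) to \([0,M]\) has payoff \(\gamma_M-o(1)\). From now on we condition on \(U\le M\). Subtracting a function of the data does not change the payoffs, so we may suppose that zero is a median of \(g\) on \([3M/2,2M]\). We claim that
\[
g(U)=o_P(M^{1/4}). \tag{3.5}
\]

Fix \(\eta,H>0\), put \(y=\eta M^{1/4}\), and consider
\[
\mathcal A=\{\sigma g(U)>4y,\ \ X\ge\sigma g(U)-y,\ \ R_U(M+C_0)\le H\sqrt M\}.
\]
This event does not involve \(R_U\) after time \(M+C_0\). Condition on everything except that part of the path. The set \(\{t\in[3M/2,2M]:\sigma g(t)\le0\}\) has measure at least \(M/4\). Let \(O\) be the measure of its subset on which \(R_U\le y\).

On \(\mathcal A\), the Gaussian transition density gives \(EO\ge c_Hy^3/\sqrt M\). Brownian motion in \(\mathbb R^3\) spends expected time at most \(y^2\) in a ball of radius \(y\), so \(EO^2\le2y^2EO\). Thus \(P(O>0)\ge c_Hy/(2\sqrt M)\).

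If \(\mathcal A\) occurs, \(O>0\), and \(|D|\le y\) on \([0,2M]\), then \(X'\le2y\) and \(X\ge3y\). The condition on \(D\) fails with probability \(o(1/M)\). Therefore
\[
E(X-X')\ge\tfrac12c_H\eta^2P(\mathcal A)-o(1),
\]
and \(P(\mathcal A)\to0\). The variable \(\sigma g(U)-X\) is at least \(D(U)\) and has bounded mean, so it is \(O_P(1)\). Since \(H\) is arbitrary and \(\sigma\) is independent of \(g(U)\), (3.5) follows.

*Step 2: truncation.* Let \(\hat g\) be the restriction of \(g\) to \([0,M]\), truncated at \(\pm y\). Each increment of \(\hat g\) lies between zero and the corresponding increment of \(g\). Also \(m(g)\le2S(U)\). Hence
\[
m(g)-m(\hat g)\le2S(U)-\inf_{\mathbb R^2}\alpha .
\]
The right side is integrable by (2.2), and its law does not depend on \(M\).

Again by (2.2), there is a finite random \(d\), with law free of \(M\), such that \(\alpha(t,t')>2S(U)\) unless both points are within \(d\) of \(U\). If \(|g|\le y\) within \(d\) of \(U\), then \(m(\hat g)\ge m(g)\). Now
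\[
|g(t)-g(U)|\le\max\{\alpha(t,U),\alpha(U,t)\}-m(g),
\]
and \(m(g)\) is bounded in \(L^1\). So (3.5) shows that this event has probability tending to one. Thus \(\Gamma_M(\hat g)\ge\gamma_M-o(1)\).

*Step 3: joining the blocks.* There are \(M\) partitions of the line into intervals of length \(M\) with integer ends. Let \(g_i\) be obtained by applying the shifted map \(\hat g\) on each interval of the \(i\)th partition, and let \(\bar g\) be the average of the \(g_i\). Then \(\bar g\) commutes with shifts.

Take \(U\) uniform on \([0,1]\), and let \(X_i\) be the minimum of \(R_U-D+\sigma g_i\) on the interval containing \(U\). The average \(\bar X\) has mean \(\Gamma_M(\hat g)\), and \(X_i\le|D(U)|+y\). At most a fraction \(\omega(t)=\min\{1,(|t-U|+1)/M\}\) of the partitions separate \(t\) from \(U\). Hence, for \(\eta<1\),
\[
R_U-D+(1-\eta)\sigma\bar g\ \ge\ (1-\eta)\bar X-\eta\Big(|D|-\frac{R_U}2\Big)-\Big\{\omega\,(|D|+|D(U)|)-\frac{\eta R_U}4\Big\}-\Big\{2y\omega-\frac{\eta R_U}4\Big\}.
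\]
We bound the expected suprema of the three subtracted terms. By (2.2), the first is at most \(C\eta\), and the second tends to zero by dominated convergence. For the third, apply (2.1) on dyadic ranges of \(|t-U|\). This gives the bound
\[
\frac{Cy}M+C\sum_{d=2^i\le M}\frac{(yd/M)^2}{\eta\sqrt d}\le o(1)+C\eta .
\]
So the expression in Lemma 3.1 is at least \(\gamma_M-C\eta-o(1)\) for the map \((1-\eta)\bar g\). This map is a limit in probability of uniformly bounded rules, and the expression is continuous under such limits. Let \(M\to\infty\) and then \(\eta\to0\). ∎

**Lemma 3.3** — *(i) \(\gamma(\lambda)>0\) for some \(\lambda\).*

*(ii) If \(b<\infty\), then \(\bar\Gamma(e):=\inf\{\Gamma^*(\pi):\mathcal E(\pi)\le e\}\le(c_r+o(1))e^{-a}\) as \(e\to\infty\).*

**Proof:** (i) We have \(2\inf S\ge\inf(S+\xi)+\inf(S-\xi)\). The inequality is strict with positive probability, since the increments of \(\xi\) are unbounded. The right side has mean zero by Lemma 3.1, so \(E\inf S>0\). When \(\theta=0\), truncations of \(g=\xi(\cdot)\) show that \(\gamma_M(\delta_0)\ge E\inf S\). By Lemma 3.2 some rule has \(\Gamma(g,0)>0\). As \(\Gamma(g,\cdot)\) is bounded and continuous, \(\Gamma(g,\pi)\ge\Gamma(g,0)/2-\lambda\mathcal E(\pi)\) for all \(\pi\) if \(\lambda\) is large.

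(ii) The function \(\bar\Gamma\) is convex, nonnegative and nonincreasing. If \(-\lambda<0\) is a subgradient at \(e\), then \(\bar\Gamma(e)=\gamma(\lambda)-\lambda e\). Since \(\gamma\) is bounded, \(\lambda\le C/e\), and (3.3) applies. If zero is a subgradient, then \(\bar\Gamma(e)\le\inf_\lambda\gamma(\lambda)=0\). ∎

## 4. A BOUND FOR ALL ESTIMATORS

Write \(\bar K=\limsup_n n^a\sup_T\inf_{f\in W}G_n(T,f)\).

**Theorem 4.1** — *Let \(f\) be a positive \(C^\infty\) density, \(\rho=(f\circ F^{-1})^{2r+1}\), and \(0<e_0<Q-\|f^{(r)}\|_2^2\). For all sufficiently large \(\ell\), and every step function \(u\mapsto\pi_u\) of priors with \(\int_0^1\rho(u)\mathcal E(\pi_u)\,du<e_0\ell^{2r+1}\),*
\[
\bar K\le\sqrt\ell\int_0^1q(u)\Gamma^*(\pi_u)\,du+C\ell^{-1/2},
\]
*where \(C\) depends only on the wavelet.*

**Proof:** *Step 1: a random distribution function.* Put \(k=\lfloor n^{2a}/\ell\rfloor\), \(\varepsilon=1/\ell\) and \(\delta=k^{-2/3}\). We use the periodized wavelet basis on \([0,k]\).

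Cover all but \(o(k)\) of \([0,k]\) by pieces of length \(\lfloor\sqrt k\rfloor\) with integer ends, on each of which \(\pi_{t/k}\) is constant. Leave gaps, so that wavelets located in different pieces have disjoint supports inside \((0,k)\). On each piece take the coefficients \(\theta\) from an independent copy of the corresponding prior, and set the other coefficients equal to zero.

By (W2) and shift invariance, the integrals of \((\theta^{(r+1)})^2\) per unit length of a piece are uniformly integrable. By the weak law of large numbers, the event
\[
\mathcal B=\Big\{k^{-1}\int_0^k\rho(t/k)\,\theta^{(r+1)}(t)^2\,dt\le e_0\ell^{2r+1}\Big\}
\]
has probability tending to one. We condition \(\theta\) on \(\mathcal B\).

Let \((\zeta_i)\) be an independent centred stationary Gaussian vector on \(\mathbb Z/k\mathbb Z\) with sum zero. Its variance at the frequency \(j\ne0\) is \(v_j/(1-v_j)\), where
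\[
v_j=(1-\delta)^2\{1-4\varepsilon(1-\varepsilon)\sin^2(\pi j/k)\}.
\]
Then \(E\zeta_i^2\le k^{2/3}\), and \(\sum(\zeta_{i+1}-\zeta_i)^2\) is a sum of \(k-1\) independent \(\chi^2_1\) variables with weights at most \(2\ell\). Except with probability \(O(n^{-2})\),
\[
\max|\zeta_i|\le k^{1/3}\log k,\qquad\sum(\zeta_{i+1}-\zeta_i)^2\le4\ell k. \tag{4.1}
\]
Define
\[
\zeta(t)=\int_0^t\sum_i\zeta_i\varphi(\cdot-i),\qquad\vartheta=\theta(\cdot)+\zeta(\cdot),\qquad F_\vartheta=F+(nk)^{-1/2}\vartheta(kF).
\]

Assume (4.1). Since \(\sum_i\varphi^{(r)}(\cdot-i)=0\), we have \(\|\zeta^{(r+1)}\|_2^2\le C\ell k\). By (W2), \(\|\theta'\|_2^2+\|\theta''\|_2^2=O(k)\), and so \(\|\theta'\|^2=O(k)\). Hence \(h=\sqrt{k/n}\,\vartheta'(k\cdot)\) is bounded in \(H^r\) and tends to zero uniformly. As \(n\ge k^5\),
\[
n\int h^4=O(k^{-5/3}\log^4k). \tag{4.2}
\]
The density of \(F_\vartheta\) is \(f_\vartheta=f\cdot(1+h\circ F)\). Derivatives of \(h\) of order below \(r\) tend to zero in \(L^2\), and \(h^{(r)}\) tends to zero weakly. Therefore, uniformly,
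\[
\|f_\vartheta^{(r)}\|_2^2\le\|f^{(r)}\|_2^2+(\sqrt{e_0}+C_f\ell^{-r})^2+o(1).
\]
For large \(\ell\) and \(n\), the density \(f_\vartheta\) belongs to \(W\) and is bounded away from zero.

*Step 2: passage to Gaussian data.* We may suppose that \(T\) is piecewise linear on a grid of mesh \(n^{-2}\), at negligible cost. Truncate the loss \(\sqrt n\|T-F_\vartheta\|\) at \(\log n\). Theorem 2.2 lets us pass to white noise, and (4.2) lets us linearize \(\sqrt{f_\vartheta}\) in \(h\). As \(r\ge2\), both changes cost \(o(n^{-a})\).

After the time change \(t=kF(x)\), a sufficient statistic is \(Y=\vartheta+\sqrt kB(\cdot/k)\). The loss is \(k^{-1/2}\|\hat\vartheta-\vartheta\|\wedge\log n\). Replace \(\hat\vartheta\) by \(Y\) whenever \(\|\hat\vartheta-Y\|>\frac12\sqrt k\log n\). On \(\{\|B\|\le\frac14\log n\}\), the new untruncated loss is at most the old truncated loss. It is always at most \(\frac12\log n+\|B\|\). We may therefore drop both the truncation and (4.1).

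Since \(n^a\sim\sqrt{k\ell}\), it remains to prove the Bayes bound
\[
\sqrt k\,\kappa-E\|\vartheta-\hat\vartheta\|\le\int_0^1q(u)\Gamma^*(\pi_u)\,du+C\varepsilon+o(1). \tag{4.3}
\]

*Step 3: localization.* The wavelet coefficients of \(Y\) are \(\theta+\xi\). Its scaling coefficients are independent observations on \(\zeta\). The residual \(V=\zeta(\cdot)-E(\zeta(\cdot)\mid Y)\) is independent of \((Y,\theta)\), and its coefficients have spectral variances \(v_j\). By the choice of \(v_j\), we can write
\[
V(t)=(1-\delta)\{(1-\varepsilon)Lz(t)+\varepsilon Lz(t+1)-z_0\}.
\]
Here \(z=\sqrt kB^*(\cdot/k)\) for a bridge \(B^*\) independent of \((Y,\theta)\), and \(z_0\) is chosen so that \(V(0)=0\). Moreover \(\vartheta-\hat\vartheta=V+g-\xi\), where \(g\) is a continuous function determined by the data.

Let \((\tau,\sigma)\) belong to \(B^*\). Fix \(M\), and let \(J\) be the interval \([iM,(i+1)M]\) containing \(k\tau\). We use
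\[
\|\vartheta-\hat\vartheta\|\ge\max_{J\cap[0,k]}\sigma(V+g-\xi).
\]
We have \(\delta E\|z\|\to0\). Also \(E\sigma z_0\to0\), since \(z_0\) is bounded in \(L^2\) and depends only on the magnified ends of \(B^*\). Lemma 2.3(i) and (ii) now bound the left side of (4.3) by
\[
E\min_J\{S_\varepsilon+\sigma(g-\xi)\}+o(1),\qquad S_\varepsilon=S+\varepsilon\{S(\cdot+1)-S\}. \tag{4.4}
\]
Here \(U\) is uniform on \(J\), and we have replaced the independent sign \(\sigma\) by \(-\sigma\). The error is uniform in \(g\), because the minimum is Lipschitz in \(S_\varepsilon\). Intervals \(J\) not well inside a piece contribute at most \(o(1)\), as is seen by taking \(t=U\).

Fix one of the other intervals, and write the payoff as in (3.4), with \(S_\varepsilon\) in place of \(S\). Replace \(g\) by zero when its oscillation on \(J\) exceeds \(A\), and otherwise subtract its value at the left end. This lowers the payoff by at most \(E(2\sup_{J^2}|\alpha|-A)_+\), which is small for large \(A\) whatever \(\theta\) is.

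Now \(|g|\le A\), so the conditioning on \(\mathcal B\) can be removed at cost \(o(1)\). The data outside the piece are then an independent randomization. Hence \(g\) is, conditionally, one of the maps allowed in \(\gamma_M(\pi_u)\). Finally,
\[
S+\sigma\{(1-\varepsilon)g-\xi\}\ge(1-\varepsilon)\{S_\varepsilon+\sigma(g-\xi)\}+\varepsilon\{S-|S(\cdot+1)-S|-|\xi|\}.
\]
By (2.2), the conditional payoff in (4.4) is at most \(\gamma_M(\pi_u)+C\varepsilon\), with \(C\) free of \(M\). Let \(n\), \(A\) and \(M\) tend to infinity in this order. Lemma 3.2 gives (4.3). ∎

**Corollary 4.2** — *We have \(\bar K<\infty\). If \(b<\infty\), then \(\bar K\le K(r,Q)\).*

**Proof:** The first assertion follows by taking \(\pi_u=\delta_0\). For the second, let \(v\) be a positive step function with \(\int\rho v<e_0\). Choose \(\pi_u\) by Lemma 3.3(ii) with \(e=\ell^{2r+1}v(u)\). Since \((2r+1)a=1/2\), letting \(\ell\to\infty\) gives \(\bar K\le c_r\int qv^{-a}\).

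Let \(v\) approach the multiple of \((q/\rho)^{1-p}\) for which \(\int\rho v=e_0\). Then
\[
\bar K\le c_re_0^{-a}\Big(\int q^{1-p}\rho^p\Big)^{1+a}=c_re_0^{-a}\,\Phi(f)^{1+a}.
\]
Let \(e_0\) increase to \(Q-\|f^{(r)}\|_2^2\). The result follows because \(\Phi\) is continuous and positive smooth densities are dense in \(W\) for the \(H^r\) norm. ∎

## 5. ESTIMATION OF THE DISTRIBUTION FUNCTION

Given a closed interval \(I\subset(0,1)\), numbers \(\ell,v>0\) and a rule \(g\), put
\[
k=n^{2a}/\ell,\qquad Y=\big[\sqrt{nk/v}\,F_n(\cdot/k)\big],\qquad C_I(x)=\sqrt{v/(nk)}\;g(Y)(kx)\,1_I(x).
\]
A *basic estimator* is \(F_n-\sum_IC_I\), the sum running over finitely many disjoint intervals, each with its own \(\ell,v,g\). A *scheme* is an average of finitely many basic estimators with the same \(r\). Its *value* \(\mathcal V_n(f)\) is the average of \(n^aG_n\) over these estimators. By convexity, the gain of a scheme is at least \(n^{-a}\mathcal V_n(f)\).

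Let \(\Gamma^{s}\) be (3.1) with \(R\) replaced by \(sR\). It is continuous in \(s>0\), uniformly in \(\theta\). Below, \(\tilde f\) denotes a density depending on \(n\), and \(\tilde F\) its distribution function.

**Lemma 5.1** — *Let \(\tilde f\to f\) uniformly, with \(f\) continuous, and put \(w=q(F)f\). For a basic estimator \(T\),*
\[
n^aG_n(T,\tilde f)=\sum_I\sqrt{\ell v}\int_Iw(x)\,\Gamma^{s(x)}\big(g,\theta^{[\lfloor kx\rfloor]}\big)\,dx+o(1), \tag{5.1}
\]
*where \(s(x)=\sqrt{f(x)/v}\) and \(\theta=[\sqrt{nk/v}\,\tilde F(\cdot/k)]\).*

**Proof:** Rules are Lipschitz in finitely many coordinates. So Theorem 2.1 lets us replace \(\sqrt n(F_n-\tilde F)\) by \(B\circ\tilde F\), both in the loss and in \(Y\). We must find the mean of the bounded variable
\[
n^a\Big\{\|B\|-\Big\|B\circ\tilde F-\sqrt n\sum_IC_I\Big\|\Big\}.
\]
The density of \(x_0=\tilde F^{-1}(\tau)\) tends to \(w\) in \(L^1\). Thus \(x_0\) stays away, in probability, from the zeros of \(f\) and the ends of the intervals. Given \(\lfloor kx_0\rfloor\), the fractional part \(U\) of \(kx_0\) is asymptotically uniform.

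By Lemma 2.3(iii), only points within \(O_P(1/k)\) of \(x_0\) matter. By Lemma 2.3(ii), on this scale \(\sqrt{k/v}\,B\circ\tilde F\) equals a constant minus \(\sigma s(x_0)R_U\), up to \(o_P(1)\). The Lipschitz property makes the resulting error uniform in \(\theta\). Bounded convergence gives (5.1). ∎

**Lemma 5.2** — *Let \(f\in W\). In each of the following cases there is a scheme, with intervals inside \(\{f>0\}\), such that \(\liminf\mathcal V_n(\tilde f)\ge z\) whenever \(\tilde f\in W\) and \(\tilde f\to f\) uniformly:*

*(i) \(z\) is a sufficiently small positive number;*

*(ii) \(z<b'\mu^p\Phi(f)-\mu(Q-\|f^{(r)}\|_2^2)\) for some \(0<b'<b\) and \(\mu>0\).*

**Proof:** For disjoint intervals \(I\), choose smooth functions \(0\le\chi_I\le1\), equal to one near \(I\), with disjoint supports in \((0,1)\). Put \(u_I=\chi_I(\tilde f-f)\). The sequence \(\tilde f\) converges weakly in \(H^r\) and strongly in \(H^{r-1}\). Hence
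\[
\sum_I\|u_I^{(r)}\|_2^2\le Q-\|f^{(r)}\|_2^2+o(1). \tag{5.2}
\]

Consider the law of \(\theta^{[\lfloor kx\rfloor]}\) for \(x\) uniform on \(I\). These laws are tight by (W2) and (W3), and their limit points \(\pi\) are shift invariant. Near \(kI\),
\[
\theta'=\sqrt{n/(kv)}\,\{\chi_I\tilde f-P_k(\chi_I\tilde f)\}(\cdot/k).
\]
By (W3), \(\chi_If-P_k(\chi_If)\to0\) in \(H^r\). Lower semicontinuity therefore gives, along a subsequence on which all quantities converge,
\[
\mathcal E(\pi)\le\frac{\ell^{2r+1}}{v|I|}\,e_I,\qquad e_I=\lim\|(u_I-P_ku_I)^{(r)}\|_2^2. \tag{5.3}
\]
Let \(v\) and \(w_I\) be the values of \(f\) and \(w\) at a point of \(I\). The term for \(I\) in (5.1) is then asymptotically
\[
\sqrt{\ell v}\,w_I|I|\,\{\Gamma(g,\pi)+\epsilon_I\}. \tag{5.4}
\]
For fixed \(g\), the error \(\epsilon_I\) tends to zero with \(|I|\). This is uniform in \(\ell\) and over compact subsets of \((0,1)\cap\{f>0\}\).

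For (i), take the rule from the proof of Lemma 3.3(i), one short interval, and then a small \(\ell\). Since \(e_I\le CQ\), (5.3) and (5.4) give a positive lower bound.

For (ii), fix a large \(N\). Choose \(\lambda_1>\dots>\lambda_N\) with \((\lambda_i/\lambda_{i+1})^{2p}>N^2\), and rules \(g_i\) such that
\[
\Gamma(g_i,\pi)\ge b'\lambda_i^p-\lambda_i\mathcal E(\pi)\quad\text{for all }\pi.
\]
Next choose short intervals which carry nearly all of the integral \(\Phi(f)\). The \(i\)th basic estimator uses \(g_i\), with \(\ell\) determined on \(I\) by
\[
\lambda_i\ell^{2r+3/2}w_I=\mu\sqrt v.
\]
By (5.3), the main term of (5.4) is at least
\[
b'\mu^pw_I^{1-p}v^{(1+p)/2}|I|-\mu e_{I,i}. \tag{5.5}
\]
The first terms form a Riemann sum for \(b'\mu^p\Phi(f)\).

To bound the second terms, split \(u=u_I\) by its Fourier transform into the frequencies below \(k/N\), between \(k/N\) and \(kN\), and above \(kN\). Let \(u_{\rm mid}\) be the middle part. By (W3),
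\[
\|(u-P_ku)^{(r)}\|_2\le(1+C/N)\|u^{(r)}\|_2+C\|u_{\rm mid}^{(r)}\|_2 .
\]
The middle bands belonging to \(i=1,\dots,N\) are disjoint. Together with (5.2), this yields
\[
N^{-1}\sum_i\sum_Ie_{I,i}\le(1+CN^{-1/2})(Q-\|f^{(r)}\|_2^2).
\]
Summing (5.5) over \(I\) and averaging over \(i\) proves (ii). ∎

The scheme depends on \(f\), \(r\) and \(Q\). In order to choose among schemes, we estimate their values.

**Lemma 5.3** — *Take a scheme given by Lemma 5.2 at \(f_0\in W\) with bound \(z'\), and let \(0<z<z'\). There are a statistic \(H\) and numbers \(h=h_n(f)\) with the following properties.*

*(i) \(h>z\) for all large \(n\) and all \(f\) in a neighbourhood of \(f_0\) in \(W\).*

*(ii) Uniformly on every ball \(W(r',Q')\) with \(r'\ge2\), we have \(h\le\mathcal V_n(f)+o(1)\) and \(P_f(|H-h|>n^{-c})=O(n^{-2})\).*

**Proof:** Fix \(\varepsilon<(z'-z)/4\), and compute \(w\) and \(s(x)\) from \(f_0\). Approximate \(\Gamma^{s(x)}(g,\cdot)\) uniformly by a bounded Lipschitz function of finitely many coordinates. Approximate that function in turn by its convolution with a Schwartz kernel whose Fourier transform has compact support.

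Dividing this transform by a Gaussian characteristic function gives another Schwartz kernel. We thus obtain uniformly bounded and Lipschitz functions \(\Lambda_x\) such that \(E\Lambda_x(\theta+s(x)\xi)\) is as close as we wish to \(\Gamma^{s(x)}(g,\theta)\), for all \(\theta\).

Let \(H_0\) be the average over the scheme of
\[
\sum_I\sqrt{\ell v}\int_Iw(x)\Lambda_x(Y^{[\lfloor kx\rfloor]})\,dx .
\]
Under \(f\), the coordinates of \(Y-\theta\) near \(kx\) are asymptotically independent \(N(0,f(x)/v)\) variables. The limiting expressions for \(E_fH_0\) and \(\mathcal V_n(f)\) are bounded, and continuous at \(f=f_0\) uniformly in \(\theta\). So Lemma 5.1 and compactness give
\[
|E_fH_0-\mathcal V_n(f)|\le\varepsilon+C_1\|f-f_0\|+o(1)
\]
on every ball, with \(C_1\) not depending on the ball. Let \(\hat f\) be the histogram with \(\lfloor n^{1/3}\rfloor\) cells, and put
\[
H=H_0-\varepsilon-C_1\|\hat f-f_0\|,\qquad h=E_fH_0-\varepsilon-C_1\|f-f_0\|.
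\]
The assertions about \(h\) follow.

By Theorem 2.1, except with probability \(O(n^{-2})\), \(H_0\) is within \(O(n^{a-1/2}\log n)\) of its Gaussian version. That version averages order \(n^{2a}\) local Lipschitz functions of Gaussian coordinates whose covariance operator is bounded. Its Lipschitz constant is therefore \(O(n^{-a})\), and Gaussian concentration applies. Bernstein's inequality handles \(\hat f\). ∎

We can now prove the main result.

**Theorem 5.4** — *For every integer \(r\ge2\) we have \(0<c_r<\infty\), and (1.1) holds for every \(Q>0\), with \(0<K(r,Q)<\infty\). There is a sequence of random distribution functions \(\hat F_n\), depending only on the sample, such that for all these \(r\) and \(Q\),*
\[
\sup_{f\in W(r,Q)}E_f\|\hat F_n-F\|=n^{-1/2}\big\{\kappa-(K(r,Q)+o(1))\,n^{-1/(4r+2)}\big\}.
\]

**Proof:** *Step 1: combining schemes.* Take finitely many schemes \(T_\nu\), \(\nu\ge1\), possibly with different exponents \(a_\nu\). Let \(z_\nu,H_\nu,h_\nu\) be as in Lemma 5.3, and put \(x_\nu=z_\nu n^{-a_\nu}\). Add \(T_0=F_n\), with \(x_0=1/n\) and \(z_0=H_0=h_0=0\). Let \(T=\sum\omega_\nu T_\nu\), where the weights sum to one and
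\[
\omega_\nu\propto x_\nu^{\sqrt{\log n}}\exp\{-(\log n)^2(z_\nu-H_\nu)_+\}.
\]
Let \(\bar\omega_\nu\) be the nonrandom weights with \(h_\nu\) in place of \(H_\nu\).

On any ball, \(\omega_\nu=\bar\omega_\nu(1+o(1))\) except with probability \(O(n^{-2})\). Also \(\sqrt n\|T_\nu-F_n\|\le Cx_\nu\). By convexity,
\[
G_n(T,f)\ge\sum\bar\omega_\nu G_n(T_\nu,f)-o\Big(\sum\bar\omega_\nu x_\nu\Big)-O(n^{-2}).
\]
If \(h_\nu<z_\nu-(\log n)^{-1/4}\), comparison with \(\nu=0\) shows that \(\bar\omega_\nu=O(n^{-2})\). For every other \(\nu\ge1\), Lemma 5.3(ii) gives \(G_n(T_\nu,f)\ge(1-o(1))x_\nu\). If \(h_\nu\ge z_\nu\), then for each fixed \(\varepsilon>0\) the indices with \(x_{\nu'}\le(1-\varepsilon)x_\nu\) have total weight \(o(1)\). Hence, uniformly on the ball,
\[
G_n(T,f)\ge(1-o(1))\max\{x_\nu:h_\nu\ge z_\nu\}-O(n^{-1/2}\log n). \tag{5.6}
\]

*Step 2: the constant.* Cover the compact set \(W\) by finitely many of the neighbourhoods in Lemma 5.3(i), and apply (5.6). With Lemma 5.2(i), this gives \(\bar K>0\).

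If \(b\) were infinite, Lemma 5.2(ii) would give \(\bar K=\infty\), contrary to Corollary 4.2. Thus \(b<\infty\) and \(0<\bar K\le K(r,Q)<\infty\). In particular \(b>0\). Optimizing over \(\mu\) and \(b'\) in Lemma 5.2(ii), we can take any \(z<K(r,Q)\) at every \(f\in W\). This proves (1.1).

*Step 3: adaptation.* List the triples \((r,Q,z)\) with \(Q\) and \(z\) rational and \(0<z<K(r,Q)\). Combine the schemes needed for the first \(j\) triples. By (5.6), for all \(n\ge n_j\) the worst gain on each of the corresponding balls is at least \((1-1/j)zn^{-a}\). Take \(n_j\) increasing, and use this estimator for \(n_j\le n<n_{j+1}\).

This handles rational \(Q\). The function \(K(r,\cdot)\) is nonincreasing. It is right continuous, by compactness and the lower semicontinuity of \(\|f^{(r)}\|_2\). So all \(Q\) are covered.

Finally, take the right continuous running supremum of the estimator, truncate it to \([0,1]\), and give it the value one at \(x=1\). These operations do not increase its distance from \(F\). ∎

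**Remarks:** By (1.1), \(c_r\) does not depend on the wavelet. In terms of deficiency, \(F_n\) needs \((2K/\kappa+o(1))\,n^{1-a}\) additional observations to match the maximum risk of \(\hat F_n\) on \(W\). For \(r=2\) this is of order \(n^{9/10}\).

## 6. GENERALIZED BERNSTEIN AND OTHER LINEAR ESTIMATORS

An estimator is *linear* if \(T(x)=n^{-1}\sum_iA_n(x,X_i)\) for a nonrandom function \(A_n\). The estimator of Prakasa Rao (2005),
\[
\frac1s\sum_{i=0}^m\sum_{j=0}^{s-1}F_n\Big(\frac{i+j}{m+s-1}\Big)\binom mi x^i(1-x)^{m-i},
\]
is linear for all nonrandom \(m\) and \(s\). So are kernel estimators of any order with nonrandom bandwidth.

**Theorem 6.1** — *For every integer \(r\ge2\) and every \(Q>0\),*
\[
\lim_{n\to\infty}n^a\sup_{T\ {\rm linear}}\ \inf_{f\in W}G_n(T,f)=0 .
\]

**Proof:** Since \(F_n\) is linear, only the upper bound is needed, and we may assume \(\inf_WG_n(T,f)\ge0\). Define
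\[
\beta_x(u)=\sqrt n\int\{A_n(x,y)-1_{y\le x}\}u(y)\,dy .
\]
The risk dominates the bias, so \(|\beta_x(f)|\le\kappa\) on \(W\). Taking \(f=1\) and its small perturbations, we see that the norm \(\|\beta_x\|_*\) of this functional on \(H^r[0,1]\) is at most \(C\).

*Step 1: a general inequality.* Let \(Z=\sqrt n(F_n-F)\), and let \(\tilde Z\) be its convolution with a fixed smooth probability kernel rescaled to \([-1/k,1/k]\), where \(n^{2a}\le k\le n^{1/3}\). On a grid of mesh \(1/k\), and for given numbers \(d_x\), define probabilities
\[
\Pi_{\sigma x}\propto\exp\{\sigma\sqrt k(\tilde Z(x)+d_x)\},\qquad\sigma=\pm1 .
\]
Their entropy is \(O(\log n)\). By Theorem 2.1 and the modulus of continuity of \(B\),
\[
E\sum\Pi_{\sigma x}\,\sigma(Z(x)+d_x)\ge E\max_x|B(F(x))+d_x|-Ck^{-1/2}\log n . \tag{6.1}
\]

As a function of \(X_1=y\), each \(\Pi_{\sigma x}\) varies by a factor \(1+O(\sqrt{k/n})\). Differentiation gives
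\[
|\partial_y^r\Pi_{\sigma x}|\le C\sqrt{k/n}\,k^r\,\Pi_{\sigma x}\Big(1_{|y-x|\le1/k}+\sum_{\sigma',\,|x'-y|\le1/k}\Pi_{\sigma'x'}\Big).
\]
The bracket has \(L^2(dy)\) norm \(O(k^{-1/2})\). Thus \(u_{\sigma x}(y)=E(\Pi_{\sigma x}\mid X_1=y)-E\Pi_{\sigma x}\) has \(H^r\) norm at most \(Ck^rn^{-1/2}E\Pi_{\sigma x}\). By linearity, the covariance of \(\Pi_{\sigma x}\) and \(\sqrt n(T-F_n)(x)\) is \(\beta_x(fu_{\sigma x})\). Since \(H^r\) is an algebra,
\[
\sqrt nE\|T-F\|\ge E\sum\Pi_{\sigma x}\,\sigma\{Z(x)+\beta_x(f)\}-Ck^rn^{-1/2}\sum\|\beta_x\|_*E\Pi_{\sigma x}. \tag{6.2}
\]

*Step 2: the bias is small away from the ends.* Take \(k=n^{2a}\) and \(d_x=\beta_x(f)\), where \(f\in W\) and \(f\ge1/2\). Then (6.1) and (6.2) give
\[
E\max_x|B(F(x))+d_x|\le\kappa+Cn^{-a}\log n .
\]
Put \(\delta=(\log n)^{-1/2}\). Let the grid pass through a given \(x_1\in[\delta,1-\delta]\), and write \(|d_{x_1}|=8y\). Choose a grid point \(x_2\in[1/8,7/8]\) with \(|x_2-x_1|\ge1/4\), and signs with \(\sigma_1d_{x_1}\ge0\ge\sigma_2d_{x_2}\).

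Consider the event that \(\|B\|\le1\) and \(\sigma_iB(F(x_i))\in[1-y,1-y/2]\) for \(i=1,2\). The two values fall in their ranges with probability at least \(y^2e^{-C/\delta}\). Each of the three remaining bridges then stays in \([-1,1]\) with probability at least \(cy^2\).

On this event, \(\max|B\circ F+d|+\max|B\circ F-d|\) exceeds \(2\max|B\circ F|\) by at least \(6y\). The excess is always nonnegative. By the symmetry of \(B\), it follows that \(y^9e^{-C/\delta}\le Cn^{-a}\log n\). Hence
\[
\|\beta_x\|_*\le Cn^{-a/10},\qquad\delta\le x\le1-\delta. \tag{6.3}
\]

*Step 3: conclusion.* Take \(f=1\), \(d=0\) and \(k=n^{2a}(\log n)^4\). The right side of (6.1) is \(\kappa-o(n^{-a})\).

Replacing \(Z\) by \(B\) changes \(\Pi\) by \(O(\sqrt{k/n}\log n)\) in expected total variation. By symmetry, \(\sum\sigma\beta_x(1)E\Pi_{\sigma x}=o(n^{-a})\).

Except with probability \(Ce^{-c/\sqrt\delta}\), we have \(\|B\|>2\delta^{1/4}\) while \(|B|<\delta^{1/4}\) outside \([2\delta,1-2\delta]\). So the expected mass of \(\Pi\) outside \([\delta,1-\delta]\) is smaller than every negative power of \(\log n\). Since \(k^rn^{-1/2}=n^{-a}(\log n)^{4r}\), (6.3) shows that the last term of (6.2) is \(o(n^{-a})\). Therefore \(G_n(T,1)\le o(n^{-a})\), uniformly in \(T\). ∎

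**Remarks:** Under quadratic loss, linear smoothing attains the sharp second order constant. Under uniform loss it misses even the order, because a Sobolev ball contains narrow peaks on which a linear smoother is too biased. The corrections in Section 5 avoid this by being bounded.

The estimator \(\hat F_n\) comes from an existence argument and is not proposed for computation. The case \(r=1\) is not covered, since Theorem 2.2 is not accurate enough there. That case and the numerical evaluation of \(c_r\) remain open.
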